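\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Uniformly optimal mixtures for heavy tails]{Importance sampling with mixtures for heavy-tailed random walks: optimal relative error uniformly in the number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that a heavy-tailed random walk exceeds a level $b$ after $n$ steps is estimated, with no relation imposed between $n$ and $b$. Mixture algorithms with cost linear in $n$ are constructed whose weights never exceed $1+o(1)$ times this probability as it tends to zero. Their relative error is therefore bounded over all $n$ and $b$, and it vanishes whenever the event becomes rare. This includes moderate deviations and the transition to the big-jump regime. Regularly varying tails of every index are covered, as are lognormal and Weibull tails, under a mild condition on the left tail which is not needed for bounded $n$.
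\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent with distribution function $F$ and heavy right tail $\Fb=1-F$, and put $S_n=X_1+\dots+X_n$. A basic task in rare-event simulation is to compute
\begin{align*}
 p=p(n,b)=P(S_n>b).
\end{align*}
If $Z$ is an unbiased estimator, the number of replications needed for a given relative precision is proportional to $EZ^2/p^2-1$. For standard Monte Carlo this is $1/p-1$. One says that $Z$ has \emph{bounded relative error} if $EZ^2/p^2$ stays bounded as the event becomes rare, and \emph{asymptotically optimal relative error} if the ratio tends to $1$. The strength of either property depends on how $n$ and $b$ are allowed to vary.

Most results keep $n$ fixed and let $b\to\infty$. \citet{DLW07} introduced dynamic mixtures for this problem. \citet[Theorem 3.2]{HS09} give conditions under which such mixtures have bounded relative error when $F$ has a regularly varying density. Their Theorem 5.1 shows that asymptotically optimal relative error is attainable for positive steps. The latter property is also obtained by \citet{J07}, and it holds for the conditional Monte Carlo estimator of \citet{AK06}; see \citet{HK09} and, for rates, \citet{AK12}. \citet{BLi11} obtain bounded relative error for all subexponential $F$ when the number of steps has a fixed light-tailed law.

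For growing $n$, \citet{BLiu08} obtain bounded relative error for centered regularly varying steps of finite variance and levels beyond $n^{1/2+\epsilon}$. A method based on resampling is given by \citet{CDL12}. The result closest to ours is Theorem 1 of \citet{MJB14}. It gives asymptotically optimal relative error for centered steps with tail index $\alpha>1$ in the region
\begin{align}\label{eq:region}
 b>n^{1/\min(\alpha,2)+\epsilon},
\end{align}
provided the variance is finite or $F(-x)=O(\Fb(x))$.

In the region \eqref{eq:region} one step covers nearly the whole distance and $p\sim n\Fb(b)$. For $\alpha>2$ the region leaves out, for large $n$, all probabilities above $n^{1-\alpha/2}$. Outside it the event may be caused by a small drift in all the steps, and in a transition zone both causes matter \citep{N79,R94,BBY23}. For Weibull tails the two causes can even share the distance on the same path \citep{N69}.

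We construct mixture algorithms that need no restriction on $(n,b)$. Each returns an unbiased $Z$ with $0\le Z\le W(n,b)$, where the deterministic number $W$ satisfies
\begin{align}\label{eq:main}
 \sup_{n\ge1,\ b\in\R}\frac{W(n,b)}{p(n,b)}<\infty,
 \qquad
 \lim_{\delta\downarrow0}\ \sup_{(n,b):\,p(n,b)\le\delta}\frac{W(n,b)}{p(n,b)}=1 .
\end{align}
Since $EZ^2\le Wp$, both conclusions of Hult and Svensson then hold uniformly in $n$. No density is required. The right tail is assumed to be of one of two types.
\begin{itemize}
\item[(R)] $\Fb$ is regularly varying with index $-\alpha$, for some $\alpha>0$.
\item[(H)] $\Fb(x)\sim e^{-R(x)}$, where $R(x)/\log x\to\infty$. For some $\gamma\in(0,1)$ and $x_0>0$, the function $R$ is positive and nondecreasing and $R(x)/x^\gamma$ is nonincreasing on $[x_0,\infty)$.
\end{itemize}
Type (H) contains the lognormal laws and the Weibull laws of every shape less than $1$. For bounded $n$ nothing else is assumed. For unrestricted $n$ we assume one of the following.
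\begin{itemize}
\item[(A)] (R) holds with $\alpha<2$, and $F(-x)=O(\Fb(x))$.
\item[(B)] (R) holds and $F$ is in the domain of attraction of the normal law.
\item[(C)] (H) holds and $EX^2<\infty$.
\end{itemize}
Every law of type (R) or (H) with finite variance, or with $F(-x)=O(\Fb(x))$, satisfies one of these. Thus all the laws of \citet{MJB14} are included, and \eqref{eq:region} is removed. We know of no earlier algorithm of linear cost that has even bounded relative error over all $(n,b)$ for a heavy-tailed law.

Several ingredients are borrowed. Splitting the event according to the largest step, placing a large step at a random position, and tilting the truncated steps are found in \citet{J07}, \citet{CDL12} and \citet{MJB14}. Truncation and tilting are also the classical route to the limit theorems cited above. For light tails, \citet{BLG09} remove the loss caused by a fixed tilt by making it state dependent; see also \citet{BC14}. The use of Lyapunov inequalities to control weights follows \citet{BG08}. The main new ingredient is a dynamic mixture that guides the small steps to their target, with a weight bound that holds on every path and has the sharp constant. The resulting algorithms lie outside the class of \citet{HS09}, since they first choose a scenario and then use state-dependent mixing probabilities.

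Section \ref{sec:alg} describes the building blocks. Section \ref{sec:weights} bounds their weights and states the main theorem. Its proof is completed in Section \ref{sec:rv} for type (R) and in Section \ref{sec:h} for type (H). Throughout, $C$ and $c$ are positive constants that may change from line to line.

\section{Mixture algorithms with bounded weights}\label{sec:alg}

Let $M$ be a finite measure on $\R^m$. A \emph{sampler for $M$ with bound $W$} returns a path $\mathbf X\in\R^m$ and a weight $Z\in[0,W]$ such that
\begin{align*}
 E[Z\,I\{\mathbf X\in B\}]=M(B)\quad\text{for all Borel sets }B.
\end{align*}
Necessarily $W\ge M(\R^m)$. A sampler for an event is a sampler for the restriction of $F^{\otimes n}$ to that event. Samplers can be combined in three ways.
\begin{itemize}
\item \emph{Mixing.} If $M_j$ has bound $W_j$, then $\sum_jM_j$ has bound $W=\sum_jW_j$. Choose $j$ with probability $W_j/W$, run its sampler, and multiply the weight by $W/W_j$. The same works for integrals.
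\item \emph{Reweighting.} If $0\le f\le L$, multiplying the weight by $f(\mathbf X)$ gives a sampler for $f\,dM$ with bound $LW$.
\item \emph{Products.} Independent runs give a sampler for a product measure. The weights and the bounds multiply.
\end{itemize}
In particular, an event covered by finitely many events has the sum of their bounds as a bound. One mixes, multiplies by the indicator of the event, and divides by the number of covering events that contain the path.

\begin{exmp}[Large steps]\label{ex:large}
Drawing $X_i$ conditionally on $X_i>x$, and the other steps from $F$, gives a sampler for $\{X_i>x\}$ with bound $\Fb(x)$. So an event on which some step exceeds $x$ has bound $n\Fb(x)$. An event on which one step exceeds $x$ and another exceeds $x'$ has bound $n^2\Fb(x)\Fb(x')$.
\end{exmp}

\begin{exmp}[Tilted small steps]\label{ex:tilt}
Fix a level $h$. Let $F_h$ be the unnormalized restriction of $F$ to $(-\infty,h]$, and for $\theta\ge0$ put
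\begin{align*}
 \Lambda(\theta)=\log\int e^{\theta x}F_h(dx),\qquad
 F_{h,\theta}(dx)=e^{\theta x-\Lambda(\theta)}F_h(dx).
\end{align*}
Let $M_{m,t}$ be the restriction of $F_h^{\otimes m}$ to the paths with sum greater than $t$. Its mass is
\begin{align*}
 q_m(t)=P(S_m>t,\ X_1,\dots,X_m\le h).
\end{align*}
Drawing the steps from $F$ gives the bound $1$. Drawing them from $F_{h,\theta}$ gives the weight $e^{m\Lambda(\theta)-\theta S_m}I\{S_m>t\}$, and hence the bound $e^{m\Lambda(\theta)-\theta t}$.

Write $N=\#\{i\le n:X_i>h\}$. Suppose that $h\le x<x'$ and that $M_{n-1,b-x'}$ has bound $Q$. By the rules above, the event that $S_n>b$, $N=1$ and the large step lies in $(x,x']$ has bound $nF((x,x'])Q$.
\end{exmp}

In the moderate deviation range the tilted bound exceeds $q_m(t)$ by an unbounded factor, because the tilted sum seldom ends just above $t$. The next algorithm corrects this.

Let $\varphi$ be the standard normal density and $\psi(\xi)=(1+\xi^2)^{-1}$. Write $f_\tau(s)=\tau^{-1/2}f(s/\sqrt\tau)$. Fix an absolute constant $K\ge1$ such that, for $f\in\{\varphi,\psi\}$, all $\xi,\eta\in\R$ and $d\in[0,1]$,
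\begin{align}
 f(\xi+\eta)&\le f(\xi)+\eta f'(\xi)+\tfrac12\eta^2f''(\xi)+K|\eta|^3\psi(\xi),\label{eq:K1}\\
 |\eta f'(\xi)|+\tfrac12\eta^2|f''(\xi)|&\le\tfrac12\big(f(\xi)+K|\eta|^3\psi(\xi)\big),\label{eq:K2}\\
 f(\xi)-\tfrac d2\big(f(\xi)+\xi f'(\xi)\big)&\le f_{1+d}(\xi)+Kd^2\psi(\xi),\label{eq:K3}\\
 \tfrac12\big(\psi(\xi)+\xi\psi'(\xi)+\psi''(\xi)\big)&\le K\varphi(\xi)-\tfrac14\psi(\xi).\label{eq:K4}
\end{align}
Every large enough $K$ will do. Indeed, $(1+|\xi|)^j|f^{(j)}(\xi)|\le C\psi(\xi)$ for $j\le3$, and $\psi(\xi+\eta)\le2(1+\eta^2)\psi(\xi)$. Taylor's formula then gives \eqref{eq:K3}, and also \eqref{eq:K1} for $|\eta|\le1$. For $|\eta|>1$ each term of \eqref{eq:K1} involving $f$ is $O(|\eta|^3\psi(\xi))$. The left side of \eqref{eq:K2} is at most $(\omega+\omega^2/2)f(\xi)\le(\frac12+C\omega^3)f(\xi)$, with $\omega=|\eta|(1+|\xi|)$ for $\varphi$ and $\omega=2|\eta|$ for $\psi$. Finally, the left side of \eqref{eq:K4} is asymptotic to $-\psi(\xi)/2$ as $|\xi|\to\infty$.

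Let $G$ be a law with mean $0$, variance $1$ and third absolute moment $\beta\in[1,\infty)$. Take $r\ge\beta$ and put $\tau_k=r^2+k$. Starting from $A_0=1$ and $B_0=0$, define
\begin{align}\label{eq:rec}
 A_{k+1}=A_k+\frac{2KB_k}{\tau_k},\qquad
 B_{k+1}=\Big(1-\frac1{8\tau_k}\Big)B_k+\frac{4K\beta}{\tau_k^{3/2}}(A_k+B_k).
\end{align}
Set $\Psi_k=A_k\varphi_{\tau_k}+B_k\psi_{\tau_k}$ and $D_k=K(A_k+B_k)\tau_k^{-3/2}\psi_{\tau_k}$, and let
\begin{align*}
 g_k(y\mid s)&=\Psi_k(s)+y\Psi_k'(s)+\tfrac12y^2\Psi_k''(s)+|y|^3D_k(s),\\
 \bar g_k(s)&=\int g_k(y\mid s)\,G(dy)=\Psi_k(s)+\tfrac12\Psi_k''(s)+\beta D_k(s).
\end{align*}

\begin{alg}\label{alg:guide}
Given $m\ge1$ and a target $u\in\R$, put $s_0=-u$. For $i=1,\dots,m$, with $k=m-i$ and $s=s_{i-1}$, do the following.
\begin{itemize}
\item Propose $y$ from the mixture of $G(dy)$ and $\beta^{-1}|y|^3G(dy)$ whose probabilities are proportional to $\Psi_k(s)$ and $\beta D_k(s)$.
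\item Accept it with probability $\frac23\,g_k(y\mid s)/(\Psi_k(s)+|y|^3D_k(s))$, and otherwise propose again.
\item Call the accepted value $Y_i$ and put $s_i=s+Y_i$.
\end{itemize}
Return $(Y_1,\dots,Y_m)$ with the weight
\begin{align*}
 Z=\varphi_{r^2}(s_m)\prod_{i=1}^m\frac{\bar g_{m-i}(s_{i-1})}{g_{m-i}(Y_i\mid s_{i-1})}.
\end{align*}
\end{alg}

By \eqref{eq:K2} the acceptance probability lies in $[\frac13,1]$. So each step needs at most three proposals on average, and $Y_i$ has conditional law $g_k(y\mid s)G(dy)/\bar g_k(s)$.

To measure cost we count arithmetic operations, evaluations of elementary functions and of the normal distribution function, and one-dimensional draws. Apart from standard laws, the draws are from laws proportional to $|x-x^*|^je^{\theta x}F(dx)$ on an interval, with $j\in\{0,3\}$. Each counts as one operation, as conditioned and tilted draws do in \citet{MJB14}. The parameters are computed once, before the replications start.

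\section{Analysis of the weights}\label{sec:weights}

We first show that the weight of Algorithm \ref{alg:guide} never exceeds a normal density by much.

\begin{lem}\label{lem:guide}
There is an absolute constant $C_0$ such that Algorithm \ref{alg:guide} is a sampler for $\varphi_{r^2}(y_1+\dots+y_m-u)\,G^{\otimes m}(dy)$ with bound
\begin{align*}
 \varphi_m(u)+\frac{C_0}{\sqrt m}\Big(\frac\beta r+\frac{r^2}m\Big).
\end{align*}
\end{lem}

\begin{proof}
The product in $Z$ is the likelihood ratio of the path, so only the bound needs proof. By \eqref{eq:K1}, $g_k(y\mid s)\ge\Psi_k(s+y)$.

Put $\tau=\tau_k\ge1$ and $\xi=s/\sqrt\tau$. Inequality \eqref{eq:K3} with $d=1/\tau$ gives
\begin{align*}
 f_\tau(s)+\tfrac12f_\tau''(s)\le f_{\tau+1}(s)+\frac{f(\xi)+\xi f'(\xi)+f''(\xi)}{2\tau^{3/2}}+\frac K{\tau^2}\psi_\tau(s).
\end{align*}
The middle term vanishes for $f=\varphi$, and \eqref{eq:K4} bounds it for $f=\psi$. Since $\tau^{-2}\le\beta\tau^{-3/2}$, we obtain
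\begin{align*}
 \bar g_k\le A_k\varphi_{\tau+1}+B_k\psi_{\tau+1}
 +\frac{B_k}\tau\Big(K\varphi_\tau-\frac{\psi_\tau}4\Big)
 +\frac{2K\beta}{\tau^{3/2}}(A_k+B_k)\psi_\tau .
\end{align*}
Now $\varphi_\tau\le2\varphi_{\tau+1}$ and $\frac12\psi_{\tau+1}\le\psi_\tau\le2\psi_{\tau+1}$. So \eqref{eq:rec} yields $\bar g_k\le\Psi_{k+1}$. Therefore, on every path,
\begin{align*}
 Z\le\Psi_0(s_m)\prod_{i=1}^m\frac{\Psi_{m-i+1}(s_{i-1})}{\Psi_{m-i}(s_i)}=\Psi_m(u).
\end{align*}

In the recursion for $A_k+16KB_k$ the terms of order $1/\tau_k$ cancel. Since $\sum_{k\ge0}\tau_k^{-3/2}\le3/r$, it follows that
\begin{align*}
 A_m+16KB_m\le\prod_{k\ge0}\big(1+64K^2\beta\tau_k^{-3/2}\big)\le e^{192K^2\beta/r}.
\end{align*}
As $A_m\ge1$, $B_m\ge0$ and $\beta\le r$, both $A_m-1$ and $B_m$ are at most $C\beta/r$. Finally, $|\partial_\tau\varphi_\tau|\le C\tau^{-3/2}$ gives $\varphi_{m+r^2}\le\varphi_m+Cr^2m^{-3/2}$.
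\end{proof}

Mixing over the target gives a sharp sampler for the small steps. For $\theta>0$ let $\sigma^2=\Lambda''(\theta)$, assumed positive. Let $G$ be the standardization of $F_{h,\theta}$, with third absolute moment $\beta$. Put
\begin{align*}
 \vep=(\theta\sigma\beta)^{1/3},\qquad z=\theta\sigma\sqrt m,\qquad w=\frac{t-m\Lambda'(\theta)}{\sigma\sqrt m}.
\end{align*}

\begin{lem}\label{lem:small}
Suppose that $\vep\le\frac12\le z$. Then $M_{m,t}$ has a sampler of expected cost $O(m)$ with bound
\begin{align*}
 U_m(t,\theta)=\frac{e^{m\Lambda(\theta)-\theta t}}{1-\vep^2}\int_{-\vep/z}^\infty e^{-zv}\big(\varphi(w+v)+2C_0\vep\big)\,dv .
\end{align*}
With absolute constants, both $U_m(t,\theta)$ and $q_m(t)$ are of the form
\begin{align}\label{eq:form}
 e^{m\Lambda(\theta)-\theta t}\Big(\int_0^\infty e^{-zv}\varphi(w+v)\,dv+O(\vep/z)\Big).
\end{align}
In particular, if $\vep\to0$ and $w$ stays bounded, then $U_m(t,\theta)\sim q_m(t)$, and eventually $q_m(t)\ge cz^{-1}e^{m\Lambda(\theta)-\theta t}$.
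\end{lem}

\begin{proof}
Use the coordinates $y_i=(x_i-\Lambda'(\theta))/\sigma$ and put $s=m^{-1/2}\sum_iy_i-w$. Then
\begin{align}\label{eq:tilted}
 M_{m,t}(dy)=e^{m\Lambda(\theta)-\theta t}\,e^{-zs}I\{s>0\}\,G^{\otimes m}(dy).
\end{align}
Take $r=\beta/\vep$. Then $r/\sqrt m=\vep^2/z$, so $\beta/r+r^2/m\le2\vep$. Mix Algorithm \ref{alg:guide} over the targets $u=\sqrt m(w+v)$, using the measure $\sqrt m\,e^{-zv}dv$ on $v>-\vep/z$. With the bounds of Lemma \ref{lem:guide}, this means drawing $v$ from a mixture of a truncated normal law and a shifted exponential law. The result is a sampler for $\chi(s)G^{\otimes m}(dy)$ whose bound is the integral in $U_m(t,\theta)$. Here, with $\xi$ standard normal,
\begin{align*}
 \chi(s)=E\big[e^{-zs-\vep^2\xi};\ zs+\vep^2\xi>-\vep\big],
\end{align*}
which is explicit in terms of the normal distribution function. For $s>0$, symmetry and Chebyshev's inequality give
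\begin{align*}
 \chi(s)\ge e^{-zs}E\big[e^{-\vep^2\xi};\ |\xi|<1/\vep\big]\ge(1-\vep^2)e^{-zs}.
\end{align*}
Reweighting therefore gives a sampler for \eqref{eq:tilted} with bound $U_m(t,\theta)$.

The integral in \eqref{eq:form} is at most $1/z$, so \eqref{eq:form} holds for $U_m$ by inspection. The function $e^{-zs}I\{s>0\}$ has total variation $2$. By the Berry--Esseen theorem, its mean under $G^{\otimes m}$ differs from that integral by at most $C\beta/\sqrt m=C\vep^3/z$. This gives \eqref{eq:form} for $q_m$. For bounded $w$, the range $0<v<1/z$ alone contributes at least $c/z$ to the integral, which proves the last assertion.
\end{proof}

Algorithms \ref{alg:rv} and \ref{alg:h} below assemble these pieces, for tails of type (R) and (H) respectively. We fall back on standard Monte Carlo, with $W=1$, if a parameter is undefined, if the hypothesis of Lemma \ref{lem:small} fails where the lemma is called, or if the total bound exceeds $1$.

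\begin{thm}\label{thm:main}
Assume (A), (B) or (C). For all $n\ge1$ and $b\in\R$, the corresponding algorithm is a sampler for $\{S_n>b\}$ with expected cost at most $Cn$ per replication, and its bound $W(n,b)$ satisfies \eqref{eq:main}. Consequently $EZ=p$ and, for every $k\ge1$,
\begin{align*}
 \sup_{n\ge1,\ b\in\R}\frac{EZ^k}{p^k}<\infty,\qquad
 \lim_{\delta\downarrow0}\ \sup_{(n,b):\,p\le\delta}\frac{EZ^k}{p^k}=1 .
\end{align*}
If only (R) or (H) is assumed, the same holds with $n$ restricted to any bounded set.
\end{thm}

\begin{proof}
The algorithms are samplers by the rules of Section \ref{sec:alg}. A replication selects one component and generates one path. The covering events that contain the path are counted by counting the steps in at most two intervals. The expected cost is thus $O(n)$. Propositions \ref{prop:rv} and \ref{prop:h} show that $W/p\to1$ along every sequence of pairs $(n,b)$ with $p\to0$. This is the second part of \eqref{eq:main}, and the first part follows because $W\le1$. Finally, $p^k\le EZ^k\le W^{k-1}p$.
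\end{proof}

\begin{rem}
Let $\nu$ be the law of the simulated path. The Radon--Nikodym derivative of $F^{\otimes n}(\,\cdot\cap\{S_n>b\})$ with respect to $\nu$ is $E[Z\mid\mathbf X]\le W$. So the moment bounds also hold for the usual importance sampling estimator under $\nu$. Moreover, accepting the path with probability $Z/W$ yields an exact sample of the walk given $S_n>b$. This use of a bounded weight is standard; see for instance \citet{DL17}. Here the acceptance probability $p/W$ tends to $1$ as $p\to0$.
\end{rem}

\begin{rem}
Let the number of steps be independent of the steps, with law $(\lambda_n)_{n\ge1}$. Mixing over $n$ gives the bound $\sum_n\lambda_nW(n,b)$. Under (A), (B) or (C) the relative error is then bounded by a constant that depends neither on $b$ nor on $(\lambda_n)$, which may be heavy tailed. The series has to be evaluated in advance.
\end{rem}

\section{Regularly varying tails}\label{sec:rv}

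In case (B) we first shift the steps, and $b$ with them, so that $EX=0$. Let $a$ be the smallest number $a\ge1$ with $nE\min(1,X^2/a^2)\le1$. Put
\begin{gather*}
 \mu=E[X;|X|\le a],\qquad y=b-n\mu,\qquad H=-\log\big(n\Fb(y)\big),\\
 \ell=\min(y/a,\,2H),\qquad h=y/\ell,\qquad \delta=\ell^{-1/2}.
\end{gather*}
We require $\ell\ge4$, so that $a\le h<(1-\delta)y$.

\begin{alg}\label{alg:rv}
Split $\{S_n>b\}$ into the following four parts and mix their samplers.
\begin{enumerate}
\item Some step exceeds $(1-\delta)y$. Example \ref{ex:large} gives $W_1=n\Fb((1-\delta)y)$.
\item No step exceeds $(1-\delta)y$, and $N\ge2$. Example \ref{ex:large} gives $W_2=(n\Fb(h))^2$.
\item No step exceeds $(1-\delta)y$, and $N=1$. Example \ref{ex:tilt} with tilt $1/h$ gives
\begin{align*}
 W_3=n\Fb(h)\exp\{(n-1)\Lambda(1/h)-(n\mu+\delta y)/h\}.
\end{align*}
\item $N=0$. If $y\ge2Ha$, use the tilt $1/h$, with $W_4=e^{n\Lambda(1/h)-b/h}$. Otherwise put $\Theta=H^{2/3}/a$. If $b>n\Lambda'(\Theta)$, use the tilt $\Theta$, with $W_4=e^{n\Lambda(\Theta)-\Theta b}$. In the remaining case solve $n\Lambda'(\theta)=b$ in $[1/a,\Theta]$ and use Lemma \ref{lem:small}, with $W_4=U_n(b,\theta)$.
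\end{enumerate}
\end{alg}

The parameters are determined by a bounded number of one-dimensional integrals and scalar equations.

We use some standard facts; see \citet[Section 1.5]{BGT87} and \citet[Sections VIII.9 and XVII.5]{F71}. Potter's bounds give
\begin{align}\label{eq:potter}
 c(x'/x)^{\alpha/2}\le\Fb(x)/\Fb(x')\le C(x'/x)^{\alpha+1},\qquad1\le x\le x'.
\end{align}
Under (A), Karamata's theorem gives $E\min(1,X^2/x^2)\le C\Fb(x)$ for $x\ge1$. Under (B), the function $V(x)=E[X^2;|X|\le x]$ is slowly varying and
\begin{align}\label{eq:normal}
 x^2P(|X|>x)+xE[|X|;|X|>x]+x^{-1}E[|X|^3;|X|\le x]=o(V(x)).
\end{align}

\begin{prop}\label{prop:rv}
Consider a sequence of pairs $(n,b)$ with $p\to0$. Assume (A) or (B), or assume (R) and that $n$ is bounded. Then Algorithm \ref{alg:rv} is eventually well defined, and $W_1+\dots+W_4\sim p$.
\end{prop}

\begin{proof}
A bound is never smaller than $p$, so an upper estimate suffices. We may pass to subsequences, and we assume that $n$ is constant or tends to infinity. In the latter case $a\to\infty$, and eventually $nE\min(1,X^2/a^2)=1$.

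\emph{Step 1: $(S_{n-1}-n\mu)/a$ is tight and $y/a\to\infty$.}
For constant $n$ this is clear, since $b\to\infty$. Let $n\to\infty$. Under (B), \eqref{eq:normal} gives $nV(a)\sim a^2$ and $n\mu=o(a)$. Thus $S_n/a$ is asymptotically standard normal, and both claims follow.

Under (A) we have $c\le n\Fb(a)\le1$. The sum of the variables $X_iI\{|X_i|\le a\}-\mu$ has variance at most $a^2$, and $|\mu|\le a$. The expected number of steps with $|X_i|>a$ is at most $1$. Also $nP(|X|>La)\le CL^{-\alpha/2}$ for $L\ge1$. These facts give tightness. They also show that, for all large $L$,
\begin{align*}
 P\big(S_{n-1}-n\mu>-La,\ X_1,\dots,X_{n-1}\le La\big)\ge\tfrac12 .
\end{align*}
If $y\le La$ along a subsequence, then $p\ge\frac12n\Fb(2La)$ stays away from zero there, a contradiction.

\emph{Step 2: the large steps.}
By Step 1 and \eqref{eq:potter}, $H\to\infty$ and $\ell\to\infty$. Since $\ell\le2H$,
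\begin{align*}
 n\Fb(h)\le C\ell^{\alpha+1}e^{-H}\to0 .
\end{align*}
For fixed $\eta>0$ we have $p\ge q_n(b)+n\Fb((1+\eta)y)\,q_{n-1}(n\mu-\eta y)$, and the last factor tends to $1$. Hence
\begin{align}\label{eq:lower}
 p\ge q_n(b)+(1-o(1))e^{-H}.
\end{align}
We have $e^{x/h}\le1+x/h+x^2/a^2$ for $|x|\le a$, and $e^{x/h}\le3$ for all $x\le h$. Therefore
\begin{align}\label{eq:mgf}
 \Lambda(1/h)\le\mu/h+2/n .
\end{align}
It follows that
\begin{align*}
 W_1\sim e^{-H},\qquad W_2\le CH^{2\alpha+2}e^{-2H},\qquad W_3\le C\ell^{\alpha+1}e^{-\sqrt\ell}e^{-H}.
\end{align*}
So $W_1+W_2+W_3\sim e^{-H}$. By \eqref{eq:lower} it remains to prove that
\begin{align}\label{eq:W4}
 W_4\le(1+o(1))q_n(b)+o(e^{-H}).
\end{align}

\emph{Step 3: no large step.}
If $y\ge2Ha$, then \eqref{eq:mgf} gives $W_4\le e^{2-2H}$, and \eqref{eq:W4} holds. This is eventually the case under (A) and for constant $n$. Indeed, there $n\Fb(a)\ge c$, so $H\le C+(\alpha+1)\log(y/a)$.

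We are left with (B), $n\to\infty$ and $y<2Ha$, so that $h=a$. By \eqref{eq:potter}, $H\le C+(\alpha+1)\log(2Ha)$. Thus $H=O(\log a)$ and $\Theta\to0$. The estimates below are uniform in $\theta\in[1/a,\Theta]$. Put $\omega=\theta^2V(1/\theta)$, which tends to $0$. Potter's bounds for $V$ give, eventually,
\begin{align}\label{eq:omega}
 n\omega\ge\tfrac12(\theta a)^{19/10}\ge\tfrac12 .
\end{align}
For $0\le j\le3$, \eqref{eq:potter} gives
\begin{align*}
 n\int_{(1/\theta,a]}(\theta x)^je^{\theta x}F(dx)\le Ce^{2\Theta a}\,n\Fb(1/\Theta)
 \le Ce^{2H^{2/3}}H^{5(\alpha+1)/3}e^{-H}\to0 .
\end{align*}
By \eqref{eq:omega} the integral itself is $o(\omega)$. The integral of $|\theta x|^je^{\theta x}$ over $x<-1/\theta$ is at most $CP(X<-1/\theta)=o(\omega)$. On $|x|\le1/\theta$ we use $e^{\theta x}=1+O(|\theta x|)$, together with \eqref{eq:normal} and $EX=0$. Altogether $\Lambda(\theta)\to0$ and
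\begin{align*}
 \theta\Lambda'(\theta)=O(\omega),\qquad\theta^2\Lambda''(\theta)\sim\omega,\qquad
 \int|\theta x|^3F_{h,\theta}(dx)=o(\omega).
\end{align*}
In the notation of Lemma \ref{lem:small} with $m=n$, this shows that $\vep\to0$ and that eventually $z\ge\frac12$. Moreover $n\Lambda'(1/a)=O(a)$, whereas $b/a\to\infty$.

If $b\le n\Lambda'(\Theta)$, the required root $\theta$ therefore exists. Lemma \ref{lem:small} with $w=0$ gives $W_4\sim q_n(b)$. If $b>n\Lambda'(\Theta)$, then \eqref{eq:mgf} and \eqref{eq:omega} give
\begin{align*}
 \log W_4&=n\Lambda(1/a)-b/a-\int_{1/a}^\Theta\big(b-n\Lambda'(\theta)\big)\,d\theta\\
 &\le2-\int_{1/a}^\Theta(\theta-1/a)\,n\Lambda''(\theta)\,d\theta\le2-cH^{19/15}.
\end{align*}
In both cases \eqref{eq:W4} holds.
\end{proof}

\section{Tails of lognormal and Weibull type}\label{sec:h}

Under (H) the large step may cover only part of the distance, so we also mix over its size. Put $\kappa(x)=R(x)/x$, which decreases to $0$. Since $R(x')\le R(x)(x'/x)^\gamma$,
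\begin{align}\label{eq:R}
 0\le R(x')-R(x)\le\gamma\kappa(x)(x'-x),\qquad x_0\le x\le x'.
\end{align}
In particular (H) is preserved by shifts, as well as by changes of scale. Under (C) we may thus normalize so that $EX=0$ and $EX^2=1$. With $\gamma'=(1+\gamma)/2$, the parameters are now
\begin{align*}
 H=R(b),\quad\ell=\log H,\quad h=b/\ell,\quad\Theta=\gamma'\kappa(h),\quad\Delta=1/(\ell\Theta).
\end{align*}
We require $\ell\ge2$ and $h\ge x_0$. Put $h_j=h+j\Delta$ and $I_j=(h_{j-1},h_j]$. Let $J$ be the first index with $h_J\ge2b$, and let $J'$ be the last with $h_{J'}\le b$.

For $m\in\{n-1,n\}$, Example \ref{ex:tilt} and Lemma \ref{lem:small} provide a sampler for $M_{m,t}$ with bound
\begin{align*}
 Q_m(t)=\begin{cases}\min\{1,e^{m\Lambda(\Theta)-\Theta t}\},&n\Theta^2<1,\\
 \min\{1,U_m(t,\theta)\},&n\Theta^2\ge1.\end{cases}
\end{align*}
In the second line $\theta$ minimizes $m\Lambda(\theta)-\theta t$ over $[n^{-1/2},\Theta]$.

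\begin{alg}\label{alg:h}
Split $\{S_n>b\}$ into the following parts and mix their samplers.
\begin{enumerate}
\item $N=0$. The bound is $W_1=Q_n(b)$.
\item $N=1$. Split further according to the interval that contains the large step. Examples \ref{ex:large} and \ref{ex:tilt} give
\begin{align*}
 W_2=n\sum_{j=1}^JF(I_j)Q_{n-1}(b-h_j)+n\Fb(h_J).
\end{align*}
\item $N\ge2$ and some step exceeds $h_{J'}$. The bound is $W_3=n^2\Fb(h_{J'})\Fb(h)$.
\item $N\ge2$ and the largest step lies in $I_j$, for $1\le j\le J'$. Let $\theta_j$ minimize $(n-1)\Lambda(\theta)-\theta(b-h_j)$ over $[0,\gamma\kappa(h_j)]$. Choose an ordered pair of positions uniformly. Draw the first from $F$ conditioned on $I_j$. Draw the second from $e^{\theta_jx}F(dx)$ normalized on $(h,h_j]$. Draw the others from $e^{\theta_jx}F(dx)$ normalized on $(-\infty,h_j]$. On the event, the $n-1$ tilted steps have sum greater than $b-h_j$. With $\rho_j=\int_{(h,h_j]}e^{\theta_jx}F(dx)$, this gives the bound
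\begin{align*}
 W_{4,j}=n^2F(I_j)\,\rho_j\big(e^{\Lambda(\theta_j)}+\rho_j\big)^{n-2}e^{-\theta_j(b-h_j)}.
\end{align*}
\end{enumerate}
The last two parts are omitted if $n=1$.
\end{alg}

There are $O(J)$ components, and $J\le2H\log^2H+1$. Each is specified by one convex scalar minimization and a bounded number of one-dimensional integrals.

\begin{prop}\label{prop:h}
Consider a sequence of pairs $(n,b)$ with $p\to0$. Assume (C), or assume (H) and that $n$ is bounded. Then Algorithm \ref{alg:h} is eventually well defined, and $W_1+W_2+W_3+\sum_jW_{4,j}\sim p$.
\end{prop}

\begin{proof}
As before, an upper estimate along subsequences suffices.

\emph{Step 1: estimates for one step.}
We have $b/\sqrt n\to\infty$; for unbounded $n$ this follows from the central limit theorem. Also $H\le Cb^\gamma$ and $R(h)\ge\ell^{-\gamma}H$. Hence
\begin{align}\label{eq:scales}
 \Theta\to0,\qquad H=o(\Theta b),\qquad\max(n,J)\le h^4\ \text{ eventually}.
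\end{align}
Since $R$ is continuous, $P(X\ge x_0,\,R(X)>u)\le Ce^{-u}$. So
\begin{align*}
 \rho:=\int_{(h,\infty)}e^{\gamma R(x)}F(dx)\le Ce^{-(1-\gamma)R(h)},
\end{align*}
which decays faster than every power of $h$. For $h<x\le h_j$ we have $\theta_jx\le\gamma R(x)$. Therefore
\begin{align}\label{eq:rho}
 \Fb(h)\le\rho,\qquad\rho_j\le\rho,\qquad n^2J\rho\to0 .
\end{align}

Likewise $\theta x\le\gamma'R(x)$ for $\theta\le\Theta$ and $x_0\le x\le h$, and $E[X^3e^{\gamma'R(X)};X\ge x_0]<\infty$. Dominated convergence gives $\Lambda\to0$ uniformly on $[0,\Theta]$. Under (C) it also gives, uniformly on $[0,\Theta]$,
\begin{align}\label{eq:moments}
 \Lambda'(\theta)\to0,\qquad\Lambda''(\theta)\to1,\qquad\theta\int|x|^3F_{h,\theta}(dx)\to0 .
\end{align}
For the last limit we used $\theta|x|^3e^{\theta x}\le x^2$ for $x<0$. Under (C), moreover, $\Lambda(0)<0$, and $\Lambda'(0)=-E[X;X>h]/F(h)$ is negative and $o(n^{-1/2})$. Thus, uniformly,
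\begin{align}\label{eq:Lambda}
 \Lambda(\theta)\le(\tfrac12+o(1))\theta^2\ \text{ on }[0,\Theta],\qquad
 \Lambda'(\theta)\sim\theta\ \text{ on }[n^{-1/2},\Theta].
\end{align}

By \eqref{eq:R}, uniformly in $h\le x\le x'$,
\begin{align}\label{eq:tail}
 \Fb(x)\le(1+o(1))\,e^{(\gamma/\gamma')\Theta(x'-x)}\,\Fb(x').
\end{align}
The intervals $I_j$ with $k\le\Theta(x'-h_j)<k+1$ lie to the right of $\max(h,x'-(k+2)/\Theta)$. Summing over $k\ge0$ and using $\gamma<\gamma'$, we get
\begin{align}\label{eq:sum}
 \sum_{j\ge1:\,h_j\le x'}F(I_j)e^{-\Theta(x'-h_j)}\le C\Fb(x'),\qquad x'\ge h .
\end{align}
We shall also use the elementary inequality
\begin{align}\label{eq:one}
 p\ge n\Fb(x)\,q_{n-1}(b-x),\qquad x\ge h .
\end{align}

\emph{Step 2: a reduction.}
For $1\le j\le J'$ put
\begin{align*}
 \pi_j=\exp\{-R(h_j)+(n-1)\Lambda(\theta_j)-\theta_j(b-h_j)\}.
\end{align*}
By \eqref{eq:tail}, $F(I_j)\le Ce^{-R(h_j)}$ and $\Fb(h_{J'})\le C\Fb(b)$. Together with \eqref{eq:rho} and $\Lambda\to0$, this gives $W_3\le Cn^2\rho\Fb(b)$ and $W_{4,j}\le Cn^2\rho\,\pi_j$. Since $n^2J\rho\to0$, it is enough to show that
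\begin{align}\label{eq:goal}
 \Fb(b)\le Cp,\qquad\max_j\pi_j\le Cp,\qquad W_1+W_2\le(1+o(1))p .
\end{align}

\emph{Step 3: the case $n\Theta^2<1$.}
This case includes bounded $n$. Here $\Theta S_{n-1}$ is tight and $n\Lambda\le C$ on $[0,\Theta]$. Since $\kappa(b/2)\le2H/b=o(\Theta)$, \eqref{eq:R} gives $\Fb(b\pm L/\Theta)\sim\Fb(b)$ for fixed $L$. Taking $x=b+L/\Theta$ in \eqref{eq:one}, with $L$ arbitrarily large, we find
\begin{align*}
 p\ge(1-o(1))\,n\Fb(b).
\end{align*}
Replacing $\theta_j$ by $\gamma\kappa(h_j)$ cannot decrease $\pi_j$. So \eqref{eq:R} gives $\pi_j\le Ce^{-R(b)}\le Cp$. Next, $W_1\le Ce^{-\Theta b}=o(p)$ by \eqref{eq:scales}. Finally, put $x'=b-L/\Theta$. Use \eqref{eq:sum} for the terms of $W_2$ with $h_j\le x'$, and $Q_{n-1}\le1$ for the rest. This gives
\begin{align*}
 W_2\le Ce^{-L}n\Fb(x')+n\Fb(x'-\Delta)=(1+Ce^{-L}+o(1))\,n\Fb(b).
\end{align*}
As $L$ is arbitrary, \eqref{eq:goal} follows.

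\emph{Step 4: the case $n\Theta^2\ge1$.}
Now $n\to\infty$ and (C) holds. By \eqref{eq:moments}, Lemma \ref{lem:small} applies for $m\in\{n-1,n\}$ and all $\theta\in[n^{-1/2},\Theta]$, with $\vep\to0$ uniformly and $z\le\sqrt n$. The central limit theorem and $n\Fb(h)\to0$ give
\begin{align}\label{eq:clt}
 q_{n-1}(t)\ge c\qquad\text{for }t\le2\sqrt n .
\end{align}
In particular \eqref{eq:one} with $x=b$ gives $\Fb(b)\le Cp$.

Consider $\pi_j$. Put $t=(n-1)\Lambda'(\theta_j)$ and $x'=b-t$. The function minimized by $\theta_j$ has negative derivative at $0$, so $\theta_j>0$. Hence $x'\ge h_j$, with equality unless $\theta_j=\gamma\kappa(h_j)$. In either case \eqref{eq:R} gives $R(x')\le R(h_j)+\theta_j(x'-h_j)$. Therefore
\begin{align*}
 \pi_j\le e^{-R(x')}\,e^{(n-1)\Lambda(\theta_j)-\theta_jt}.
\end{align*}
The last factor is at most $C\sqrt n\,q_{n-1}(t)$. For $\theta_j\ge n^{-1/2}$ this is Lemma \ref{lem:small} with $w=0$. For $\theta_j<n^{-1/2}$ the factor is at most $1$ by convexity, while $t\le2\sqrt n$, so \eqref{eq:clt} applies. Now \eqref{eq:one} gives $\pi_j\le Cp$.

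To treat $W_1$ and $W_2$, put $t_m=m\Lambda'(\Theta)$. We claim that, uniformly in $t$,
\begin{align}\label{eq:Q}
 Q_m(t)\le(1+o(1))\,q_m(t)+o(1)\,q_m(t_m)e^{-\Theta(t-t_m)}I\{t>t_m\}.
\end{align}
Fix $L>1$. For $t<-L\sqrt n$ we have $Q_m(t)\le1$ and $q_m(t)\ge1-L^{-2}-o(1)$. For $-L\sqrt n\le t\le t_m$, the minimizing tilt either gives $w=0$ or equals $n^{-1/2}$. By \eqref{eq:Lambda}, $w$ is bounded in both cases, so $U_m(t,\theta)\sim q_m(t)$. For $t>t_m$ the tilt is $\Theta$. Then \eqref{eq:form}, and the lower bound of Lemma \ref{lem:small} at $t_m$, give
\begin{align*}
 U_m(t,\Theta)-q_m(t)\le C\vep z^{-1}e^{m\Lambda(\Theta)-\Theta t}\le C\vep\,q_m(t_m)e^{-\Theta(t-t_m)}.
\end{align*}
As $L$ is arbitrary, this proves \eqref{eq:Q}.

If $b\le t_n$, then \eqref{eq:Q} gives $W_1\le(1+o(1))q_n(b)$. If $b>t_n$, then \eqref{eq:Lambda} gives $n\Lambda(\Theta)\le(\frac12+o(1))\Theta b$. In that case $W_1\le Ce^{-\Theta b/3}=o(p)$ by \eqref{eq:form} and \eqref{eq:scales}. So in all cases
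\begin{align}\label{eq:W1}
 W_1\le P(S_n>b,\,N=0)+o(p).
\end{align}

Insert \eqref{eq:Q} into $W_2$, and now put $x'=b-t_{n-1}$. The second term of \eqref{eq:Q} is absent if $x'\le h$. Otherwise, by \eqref{eq:sum} and \eqref{eq:one}, it contributes at most $o(1)\,n\Fb(x')q_{n-1}(t_{n-1})=o(p)$. For the first term, note that $q_{n-1}(b-h_j)\le q_{n-1}(b-\Delta-x)$ for $x\in I_j$. For $x>h_J$ we have $q_{n-1}(b-\Delta-x)\ge q_{n-1}(-b)\to1$. So $W_2$ is at most $o(p)$ plus $1+o(1)$ times
\begin{multline*}
 n\int_{(h,\infty)}q_{n-1}(b-\Delta-x)\,F(dx)\\
 =nE\big[\Fb\big(\max(h,\,b-\Delta-S_{n-1})\big);\ X_1,\dots,X_{n-1}\le h\big].
\end{multline*}
Since $\Theta\Delta\to0$, \eqref{eq:tail} shows that deleting $\Delta$ changes the right side by a factor $1+o(1)$. Without $\Delta$ it equals $P(S_n>b,\,N=1)$. Adding \eqref{eq:W1} completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{rem}
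The constants in \eqref{eq:rec} and the truncation levels were chosen to keep the proofs short. Theorem \ref{thm:main} gives no rate of convergence, and the algorithms have not been tested numerically.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Asmussen and Kortschak(2012)]{AK12}
S.~Asmussen and D.~Kortschak. On error rates in rare event simulation with heavy tails. \emph{Proceedings of the Winter Simulation Conference}, 2012.

\bibitem[Asmussen and Kroese(2006)]{AK06}
S.~Asmussen and D.~P. Kroese. Improved algorithms for rare event simulation with heavy tails. \emph{Adv. Appl. Probab.} 38, 545--558, 2006.

\bibitem[Berger et~al.(2023)]{BBY23}
Q.~Berger, M.~Birkner and L.~Yuan. Collective vs.\ individual behaviour for sums of i.i.d.\ random variables: appearance of the one-big-jump phenomenon. arXiv:2303.12505, 2023.

\bibitem[Bingham et~al.(1987)]{BGT87}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

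\bibitem[Blanchet and Glynn(2008)]{BG08}
J.~Blanchet and P.~Glynn. Efficient rare-event simulation for the maximum of heavy-tailed random walks. \emph{Ann. Appl. Probab.} 18, 1351--1378, 2008.

\bibitem[Blanchet et~al.(2009)]{BLG09}
J.~Blanchet, K.~Leder and P.~Glynn. Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2008}, 227--248. Springer, 2009.

\bibitem[Blanchet and Li(2011)]{BLi11}
J.~Blanchet and C.~Li. Efficient rare event simulation for heavy-tailed compound sums. \emph{ACM Trans. Model. Comput. Simul.} 21(2), 2011.

\bibitem[Blanchet and Liu(2008)]{BLiu08}
J.~Blanchet and J.~Liu. State-dependent importance sampling for regularly varying random walks. \emph{Adv. Appl. Probab.} 40, 1104--1128, 2008.

\bibitem[Broniatowski and Caron(2012)]{BC14}
M.~Broniatowski and V.~Caron. Long runs under a conditional limit distribution. arXiv:1202.0731, 2012.

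\bibitem[Chan et~al.(2012)]{CDL12}
H.~P. Chan, S.~Deng and T.-L. Lai. Rare-event simulation of heavy-tailed random walks by sequential importance sampling and resampling. \emph{Adv. Appl. Probab.} 44, 1173--1196, 2012.

\bibitem[Dieker and Lagos(2017)]{DL17}
A.~B. Dieker and G.~Lagos. A dichotomy for sampling barrier-crossing events of random walks with regularly varying tails. arXiv:1703.00884, 2017.

\bibitem[Dupuis et~al.(2007)]{DLW07}
P.~Dupuis, K.~Leder and H.~Wang. Importance sampling for sums of random variables with regularly varying tails. \emph{ACM Trans. Model. Comput. Simul.} 17(3), 2007.

\bibitem[Feller(1971)]{F71}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem[Hartinger and Kortschak(2009)]{HK09}
J.~Hartinger and D.~Kortschak. On the efficiency of the Asmussen--Kroese-estimator and its application to stop-loss transforms. \emph{Bl\"atter DGVFM} 30, 363--377, 2009.

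\bibitem[Hult and Svensson(2009)]{HS09}
H.~Hult and J.~Svensson. On importance sampling with mixtures for random walks with heavy tails. arXiv:0909.3333, 2009.

\bibitem[Juneja(2007)]{J07}
S.~Juneja. Estimating tail probabilities of heavy tailed distributions with asymptotically zero relative error. \emph{Queueing Syst.} 57, 115--127, 2007.

\bibitem[Murthy et~al.(2014)]{MJB14}
K.~R.~A. Murthy, S.~Juneja and J.~Blanchet. State-independent importance sampling for random walks with regularly varying increments. \emph{Stoch. Syst.} 4, 321--374, 2014.

\bibitem[A.~V. Nagaev(1969)]{N69}
A.~V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. \emph{Theory Probab. Appl.} 14, 1969.

\bibitem[S.~V. Nagaev(1979)]{N79}
S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789, 1979.

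\bibitem[Rozovskii(1994)]{R94}
L.~V. Rozovskii. Probabilities of large deviations on the whole axis. \emph{Theory Probab. Appl.} 38, 53--79, 1994.

\end{thebibliography}

\end{document}
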